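# Optimal Lower Bounds on Hypothesis Size for Learning Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a polynomial-time learner can compress its sample in the distribution learning model of Kearns et al. [15]. Naor [16] and Servedio [20] showed that hypothesis size can be forced to grow polynomially in $1/\epsilon$. Servedio's class is learnable from $\tilde O(1/\epsilon^2)$ examples, and his lower bound is about $1/\epsilon^{1/2}$ bits.

Our main result is that in general no more than a constant factor can be saved. Under the standard SXDH assumption on bilinear groups, we construct a class of distributions over $\{0,1\}^n$ that is efficiently learnable, with either a generator or an evaluator, from $m=O(1/\epsilon)$ examples. Every efficient learner of either kind needs hypotheses of $\Omega(mn)$ bits, however many examples it draws. Here $\epsilon$ is any fixed power of $1/n^2$. For every rational $a>1$ the construction gives $\tilde O(1/\epsilon^a)$ examples and $\Omega(n/\epsilon^a)$ bits.

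From one-way functions alone we obtain $O(1/\epsilon^a)$ examples and $\Omega(1/\epsilon^{a-1})$ bits. Our lower bounds hold for all efficient encodings of hypotheses. We show that such a bound for generators with exponent above $a-1$ requires a hard problem in statistical zero knowledge.

## 1 Introduction

A learning algorithm can always describe its hypothesis by listing the examples it has seen. In supervised learning, far shorter descriptions are available once the error is small. This paper shows that for distribution learning the list of examples can be, up to a constant factor, the shortest description that an efficient learner is able to find.

### 1.1 Background

In the model of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [15], the learner sees independent draws from an unknown distribution. It must approximate the distribution by a *generator*, which produces draws, or by an *evaluator*, which computes probabilities.

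For PAC learning, Occam's Razor [3] says that compressing the sample suffices for learning. Boosting [7, 19] supplies a strong converse, with hypothesis size polylogarithmic in $1/\epsilon$. Kearns et al. conjectured that this strong converse fails for distributions, and Naor [16] proved that it does under a cryptographic assumption. Servedio [20] independently obtained a result that he describes as essentially equivalent. From any one-way function he built a class that is learnable with either representation from $O(\epsilon^{-2}\log(1/\epsilon))$ examples and requires size $\Omega(\epsilon^{-1/2+\gamma})$ for every $\gamma>0$. This bound is about the fourth root of the sample size. It leaves room for a weak converse, in which $m$ examples are compressed to $\mathrm{poly}(n)\,m^{1-\gamma}$ bits.

Later lower bounds concern supervised tasks in other regimes. Brown et al. [5] force memorization of a constant fraction of the sample, for targets whose descriptions are as long as the sample. Garg et al. [8] use one-way functions to force large models for succinct targets, but their bound does not grow with $1/\epsilon$. In our setting the target has a circuit of fixed polynomial size, and the sample becomes far longer than that circuit as $\epsilon$ decreases.

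### 1.2 Our Contributions

The table compares our lower bounds with that of [20]. Each row concerns one class and applies to both generators and evaluators.

| | Assumption | Examples that suffice | Bits required |
|---|---|---|---|
| [20] | one-way functions | $O(\epsilon^{-2}\log(1/\epsilon))$ | $\Omega(\epsilon^{-1/2+\gamma})$ |
| Theorem 4, $a>1$ | one-way functions | $O(\epsilon^{-a})$ | $\Omega(\epsilon^{1-a})$ |
| Theorem 12, $a>1$ | SXDH | $O(\epsilon^{-a}\log(1/\epsilon))$ | $\Omega(n\epsilon^{-a})$ |
| Theorem 12, $a=1$ | SXDH | $O(1/\epsilon)$ | $\Omega(n/\epsilon)$ |

In the last two rows $\epsilon$ is a power of $1/n^2$. Other values cost a fixed polynomial factor in $n$, which the lower bound of [20] also suppresses.

Section 3 obtains the second row by reweighting the pseudorandom table of [20].

Section 4 shows why a further assumption is needed. If statistical zero knowledge (SZK) is easy, then a weak converse does hold for generators, and it matches the exponent in the second row. Improving that exponent from one-way functions would therefore show that they imply hardness in SZK. Fully black-box proofs of this implication are known to be impossible [2].

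Section 5 proves the main result, which rules out even a weak converse for both representations at once. For $a=2$ it keeps the sample bound of [20] and raises the exponent of hypothesis size from $1/2$ to the optimal value $2$. The construction hides which examples are the useful ones. It also ensures that a useful example cannot be discarded even by an evaluator that already knows its exact probability.

## 2 Preliminaries

We write $D[x]$ and $D[S]$ for the weights of a point and a set, and $KL(D\|H)=\sum_xD[x]\log(D[x]/H[x])$. Logarithms written $\log$ have base 2. We take $n$ to be sufficiently large throughout.

**Definition 1** *A* generator *for a distribution $H$ is a circuit whose output on uniform input bits has distribution $H$. An* evaluator *for $H$ is a circuit that maps $x$ to $H[x]$ in binary. Either circuit is* $\epsilon$-good *for $D$ if $KL(D\|H)\le\epsilon$.*

As in [20], the size of a hypothesis is the length of its encoding. We allow a generous family of encodings.

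**Definition 2** *An* encoding scheme *is an algorithm that takes $n$, $\epsilon$, a public random string and a description $\sigma$, and outputs a circuit in time $\mathrm{poly}(n,1/\epsilon,|\sigma|)$. A* learner *for a class $\mathcal D_n$ receives $n$, $\epsilon$, the public string and independent draws from an arbitrary $D\in\mathcal D_n$. With probability at least $9/10$ it must output a description of an $\epsilon$-good generator (or evaluator). It is* efficient *if it runs in time $\mathrm{poly}(n,1/\epsilon)$. Its* sample complexity *is its maximum number of draws, and its* hypothesis size *is the maximum of $|\sigma|$.*

Our lower bounds hold for every encoding scheme, including the usual list of gates. An efficient learner that uses $m$ examples can be converted to one with hypothesis size $mn$: let $\sigma$ be the sample, and let the decoder run the learner with public coins. Thus $mn$ is the largest lower bound possible.

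Cryptographic assumptions are made against polynomial-size circuits. When a reduction runs a learner, it enforces the learner's time bound.

The next claim is proved in Appendix A.

**Claim 3** *Suppose $KL(D\|H)\le\epsilon$, and call a set $S$* underweight *if $H[S]\le D[S]/2$. Then any disjoint underweight sets have total $D$-weight at most $4\epsilon$. Moreover, $H$ puts weight at most $\epsilon$ outside the support of $D$.*

## 3 A Lower Bound from One-Way Functions

One-way functions yield pseudorandom functions $f_s:\{0,1\}^n\to\{0,1\}$ [9, 13]. These are efficiently computable from the seed $s\in\{0,1\}^n$. For random $s$, no efficient oracle algorithm distinguishes $f_s$ from a random function with non-negligible advantage.

Fix a rational $a>1$. For an integer $1\le r\le n/(2a)$, put $\omega=2^{-r}$ and $N=2^{\lceil(a-1)r\rceil}$. The distribution $T_{r,s}$ gives

- weight $\omega/N$ to $(r,j,f_s(j))$ for each $0\le j<N$, and
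- weight $1-\omega$ to $(r,\mathrm{blank})$.

Let $\mathcal T_n$ be the class of these distributions, with examples padded to $n$ bits. It has polynomial-size generators and evaluators.

**Theorem 4** *If one-way functions exist, then:*

1. *$\mathcal T_n$ is efficiently learnable with either representation from $O(\epsilon^{-a})$ examples.*
2. *For each constant $c>0$ and $\epsilon=n^{-c}$, every efficient learner for $\mathcal T_n$ with either representation has hypothesis size $\Omega(\epsilon^{1-a})$.*

**Proof:** For part (1), draw $m=\lceil20\epsilon^{-a}\rceil$ examples. Record the observed values of $f_s$, and split the weight of each unobserved index evenly between the two bits. The error is $\omega$ times the fraction of unobserved indices, which suffices if $\omega\le\epsilon$. Otherwise, since $N\le2\omega^{1-a}$, the expected error is at most
$$\omega e^{-m\omega/N}\le\omega e^{-10\omega/\epsilon}\le\epsilon/10,$$
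and Markov's inequality applies.

For part (2), choose $r$ with $32\epsilon\le\omega<64\epsilon$, and put $u=\omega/N$. Suppose a learner has hypothesis size at most $N/8$ for infinitely many $n$. Given an oracle $f$, simulate the distribution with $f$ in place of $f_s$, and obtain a description $\sigma$ of a hypothesis $H$. Estimate every *margin*
$$H[r,j,f(j)]-H[r,j,1-f(j)]$$
to within $u/8$. For a generator this is done by sampling, with total failure probability $o(1)$. Accept if $|\sigma|\le N/8$ and at least $3N/4$ estimates exceed $u/8$.

Suppose $f=f_s$ and $H$ is $\epsilon$-good. By Claim 3, at most $4\epsilon/u$ indices have weight at most $u/2$ on the correct bit, and at most $4\epsilon/u$ have weight at least $u/4$ on the wrong bit. Since $8\epsilon/u\le N/4$, at least $3N/4$ margins exceed $u/4$. So we accept with probability at least $9/10-o(1)$.

Suppose $f$ is random. For a fixed public string and description, the margins are independently positive with probability at most $1/2$ each. Hoeffding's inequality and a union bound show that we accept with probability at most $2^{N/8+1}e^{-N/8}+o(1)=o(1)$. This contradicts pseudorandomness. ■

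## 4 A Weak Converse to Occam's Razor

In this section we show that the exponent $a-1$ is optimal if SZK is easy. Both SZK and BPP denote classes of promise problems.

The idea is to describe a large sample using candidates produced by a generator learned from a smaller sample. Coding by the index of a candidate is used by Harsha et al. [12], and Qiu et al. [18] apply it to a model's own training data. Those methods select the candidate using probabilities, which a generator does not supply. We select it by estimating conditional expectations, in the spirit of [6]. We use SZK only to test whether a generator is good.

**Fact 5** ([10]) *The following promise problem is in SZK: given a circuit and an integer $k$, decide whether the entropy of its output is at least $k+1$ or at most $k-1$.*

Let $d(P,Q)=\big(\sum_x(\sqrt{P[x]}-\sqrt{Q[x]})^2\big)^{1/2}$ be the Hellinger distance. Let $\mathrm{Ent}$ denote entropy, and let $U$ be uniform on $\{0,1\}^n$. The following standard estimates are proved in Appendix A.

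**Claim 6**

1. *$d(P,Q)^2\le KL(P\|Q)$.*
2. *$\mathrm{Ent}((P+Q)/2)-(\mathrm{Ent}(P)+\mathrm{Ent}(Q))/2=\Theta(d(P,Q)^2)$.*
3. *If $d(D,G)^2=O(\eta)$, then $KL(D\|(1-\eta)G+\eta U)=O(\eta(n+\log(1/\eta)))$.*

**Theorem 7** *Suppose $\mathrm{SZK}\subseteq\mathrm{BPP}$. Let $a\ge1$, and let $\mathcal D_n$ be efficiently learnable with a generator from $q(n)\epsilon^{-a}$ examples, where $q$ is a polynomial. Then for every $\gamma>0$ there is an encoding scheme under which $\mathcal D_n$ is efficiently learnable with a generator and hypothesis size $\mathrm{poly}(n)\,\epsilon^{1-a-\gamma}$.*

**Proof:** Let $A$ be the given learner. We may assume that it outputs some generator in polynomial time on every input. Fix large constants $L$ and $C_1$, with $L$ an integer. Let $\theta\le1/16$ be the largest power of $1/2$ such that
$$\eta:=\theta^L\le\frac{\epsilon}{C_1(n+\log(1/\epsilon))}.$$

*Testing a generator.* Applying Fact 5 to many independent copies of a circuit estimates its entropy to any inverse polynomial accuracy. By Claim 6(2), we get an efficient test that accepts two generators at distance at most $2\sqrt\eta$ and rejects two at distance more than $C\sqrt\eta$. Here $C$ is an absolute constant, and the error probability can be made negligible.

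Run $A$ with accuracy $\eta$ a large constant number of times, and call the outputs the *jury*. With probability $0.99$ a majority of the jury is $\eta$-good, and we condition on such a jury. A generator is *approved* if the test finds it close to a majority of the jury. Up to the error of the test, every $\eta$-good generator is approved, and every approved $G$ has $d(D,G)\le(C+1)\sqrt\eta$. By Claim 6(3), $(1-\eta)G+\eta U$ is then $\epsilon$-good.

*Shrinking the sample.* Put $M_i=\lceil q(n)\theta^{-ia}\rceil$. An *$i$-scheme* consists of an efficient encoder and decoder who share public coins and $M_i$ draws from $D$. The encoder may also use the jury and further draws. It sends a message, and the decoder outputs a generator. The scheme succeeds if that generator is approved.

For $i=L,\dots,1$ we construct an $i$-scheme with success probability at least $p_i=2^{i-L-1}$. For $i=L$ the decoder runs $A$ and the message is empty.

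Given an $(i+1)$-scheme, both parties run $A$ with accuracy $\theta^i$ on their $M_i$ shared draws, obtaining a generator $G$. With probability $9/10$ we have $KL(D\|G)\le\theta^i$, which we now assume. The parties build a sample for the $(i+1)$-scheme in blocks of length $B=\theta^{1-i}$, discarding any surplus. The number of blocks is
$$T=\lceil M_{i+1}/B\rceil=O(q(n)\,\eta^{1-a}\theta^{-2}).$$
Since $T\le\theta^{-O(1)}$, there is a constant $t$ with $\delta:=3(4\theta)^t\le p_{i+1}/(100T)$.

To draw a *candidate block*, choose a uniformly random set of at most $t$ positions. Fill these with draws from $D$, and fill the others by running $G$ on fresh public coins. Let $Q$ be the distribution of a candidate. The next claim is proved in Appendix B.

**Claim 8** *Let $R=((B+1)/\theta)^t$. Then $D^B[x]\le R\,Q[x]$ outside a set of $D^B$-weight at most $\delta$.*

Given the blocks already chosen, let $f(x)$ be the success probability of the $(i+1)$-scheme, with fresh coins, when the next block is $x$ and all later blocks come from $D^B$. The encoder draws $\lceil R/\delta\rceil$ candidates. By simulation it estimates $f$ on each to within $\delta/2$, with total failure probability at most $\delta$. It selects the candidate with the largest estimate.

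For a threshold $\tau$, put $y=D^B[f>\tau]$. If $y\ge\delta$, Claim 8 shows that some candidate exceeds $\tau$ with probability at least
$$1-e^{-(y-\delta)/\delta}\ge(y-\delta)(1-e^{-1/\delta})\ge y-2\delta.$$
For $y<\delta$ the final bound is trivial. Integrating over $\tau\in[0,1]$ and allowing for estimation error, the selected block has expected value at least $\mathbb E_{D^B}f-4\delta$.

After $T$ blocks the parties run the $(i+1)$-scheme. They succeed with probability at least $0.9(p_{i+1}-4T\delta)\ge p_i$. For each block the encoder sends the index of the selected candidate, together with its at most $t$ true draws and their positions. This takes $O(n+\log(1/\theta))$ bits.

*The learner.* Repeat the 1-scheme, up to a large constant number of times, until its output is approved. The description consists of the number of that trial, its $M_1$ shared draws and its message. The decoder reconstructs the generator and mixes it with $U$. There are constantly many levels, so the running time is polynomial. The length is at most
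$$\mathrm{poly}(n)\big(\theta^{-a}+\eta^{1-a}\theta^{-2}\log(1/\theta)\big),$$
which is $\mathrm{poly}(n)\,\epsilon^{1-a-\gamma}$ for large $L$. ■

## 5 No Weak Converse to Occam's Razor

We now prove the main result. In Section 3 a learner can recognize the uninformative examples and discard them. To prevent this, we use examples called *tokens*, each of which has a hidden type. Anyone can recognize tokens, count them, and turn a token into a fresh one of the same type. This makes the class learnable.

Some types are rare, each accounting for a $1/K$ fraction of the tokens. A good generator must produce most rare types. A good evaluator must reject certain *decoy* strings, which it can do using a token of one particular rare type. Neither learner can tell which tokens are rare, so each must keep about $K$ of them.

**Definition 9** *A* bilinear group generator *is an efficient algorithm that, on input $1^\lambda$, outputs a description $\Gamma$ of groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\ge2^\lambda$, each with a fixed generating element. We write $[x]_i$ for its $x$th power in $\mathbb G_i$, and extend this notation to vectors. Group operations, membership in $\mathbb G_1$ and $\mathbb G_2$, and the pairing $([x]_1,[y]_2)\mapsto[xy]_T$ are efficiently computable. Elements have unique encodings, and $\Gamma$ and the elements of $\mathbb G_1,\mathbb G_2$ take $O(\lambda)$ bits.*

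*The* symmetric external Diffie–Hellman (SXDH) assumption *states that for some such generator and both $i\in\{1,2\}$, the triples $[(x,y,xy)]_i$ and $[(x,y,z)]_i$ are computationally indistinguishable given $\Gamma$, for uniform $x,y,z\in\mathbb F_p$.*

Let $V=\{(v_0,\dots,v_\lambda)\in\mathbb F_p^{\lambda+1}:v_0\ne0\}$. A *direction* is a vector of $V$ with $v_0=1$. The next fact follows from a hybrid argument that replaces one entry at a time (see [17]).

**Fact 10** *Under SXDH, for $i\in\{1,2\}$, polynomially many independent random nonzero multiples $[\rho u]_i$ of one random direction $u$ are computationally indistinguishable from independent uniform elements of $[V]_i$.*

### 5.1 Tokens

A token is a vector together with a Groth–Sahai proof [11] that it lies on one of several hidden lines. Belenkiy et al. [1] showed how to rerandomize such proofs. We give the construction in full because the evaluator needs the exact number of tokens.

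Fix integers $\nu,k\ge0$ with $N=2^\nu<p$, and put $K=N+2^k$. Two secrets $s,s'\in\mathbb F_p^\lambda$ define directions
$$u_j=(1,s+js'),\qquad 0\le j\le N.$$
For $\alpha,\hat\alpha,\tau,\hat\tau\in\mathbb F_p$, define column vectors
$$\mathbf e=(0,1),\quad \mathbf g=(1,\alpha),\quad \hat{\mathbf g}=(1,\hat\alpha),\quad \mathbf b=\mathbf e+\tau\mathbf g,\quad \hat{\mathbf b}=\mathbf e+\hat\tau\hat{\mathbf g}.$$
A *left commitment* to $\xi\in\mathbb F_p$ is a vector $\xi\mathbf b+\rho\mathbf g$, published in $\mathbb G_1$. A *right commitment* is a vector $\xi\hat{\mathbf b}+\hat\rho\hat{\mathbf g}$, published in $\mathbb G_2$. We call $\rho$ and $\hat\rho$ the *masks*. The *key* consists of $[\mathbf g]_1,[\mathbf b]_1,[\hat{\mathbf g}]_2,[\hat{\mathbf b}]_2$ and left commitments to the coordinates of $s$ and $s'$.

For $v\in V$, consider the following equations in the variables $\beta,\beta_1,\dots,\beta_\nu,x_1,\dots,x_k,y_1,\dots,y_\lambda$:

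- **(E1)** $\xi\cdot1=1\cdot\xi$ for every variable $\xi$.
- **(E2)** $\beta\cdot\beta=\beta\cdot1$. For $i\le\nu$, $\beta_i\cdot\beta_i=\beta_i\cdot1$ and $\beta_i\cdot\beta=0$. For $i\le k$, $x_i\cdot x_i=\beta\cdot1$.
- **(E3)** $1\cdot y_i=s_i\cdot1+N(s'_i\cdot\beta)+\sum_{l=1}^\nu2^{l-1}(s'_i\cdot\beta_l)$ for $1\le i\le\lambda$.
- **(E4)** $v_i\cdot1=v_0\cdot y_i$ for $1\le i\le\lambda$.

Suppose each variable has been given a left and a right commitment. To form the *matrix* $Z$ of an equation, move all terms to one side and replace each product $\xi\cdot\zeta$ by $\mathbf c\hat{\mathbf c}^{\mathsf T}$. Here $\mathbf c$ is the left commitment of $\xi$ and $\hat{\mathbf c}$ is the right commitment of $\zeta$. For the constant 1 use $\mathbf b$ or $\hat{\mathbf b}$, and for $v_i$ use $v_i\mathbf e$. A *certificate* for the equation is a pair $([\pi]_1,[\hat\pi]_2)$ with
$$Z=\pi\hat{\mathbf g}^{\mathsf T}+\mathbf g\hat\pi^{\mathsf T}.\tag{1}$$

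A *token* consists of $[v]_1$ for some $v\in V$, a left and a right commitment for each variable, and a certificate for each equation. Its *type* is $j=N\beta+\sum_l2^{l-1}\beta_l$, computed from the committed values. Types $0,\dots,N-1$ are *rare* and type $N$ is *common*.

A *hiding key* is formed in the same way as a key, except that $\mathbf b=\tau\mathbf g$ and $\hat{\mathbf b}=\hat\tau\hat{\mathbf g}$. Hiding keys appear only in the analysis.

**Lemma 11**

1. *Tokens are efficiently recognizable given the key. A token of type $j$ has $v=v_0u_j$. Each rare type has exactly $Y=(p-1)p^R$ tokens and the common type has $2^kY$, where $R$ is the number of commitments and certificates in a token.*
2. *An efficient procedure* Refresh*, given the key and a token, outputs a uniform token of the same type.*
3. *An efficient procedure* Make*, given the key, its masks, $s$, $s'$ and $j$, outputs a uniform token of type $j$. Its random choices are in bijection with these tokens.*
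4. *A hiding key with uniform masks is, jointly with $\hat\tau$, independent of $s,s'$. There is an efficient procedure* Sim*, using only this key and $\hat\tau$, such that the output of* Make *for type $j$ is distributed as $\mathrm{Sim}([\rho u_j]_1)$ with uniform $\rho\ne0$.*

These procedures use uniform field elements. In reductions we ignore the negligible error of sampling them from bits.

**Proof:** For part (1), equation (1) can be checked with the pairing. The linear map $(\pi,\hat\pi)\mapsto\pi\hat{\mathbf g}^{\mathsf T}+\mathbf g\hat\pi^{\mathsf T}$ has kernel spanned by $(\mathbf g,-\hat{\mathbf g})$. Its image is therefore the three-dimensional space
$$\{Z:(-\alpha,1)\,Z\,(-\hat\alpha,1)^{\mathsf T}=0\}.$$
The functional $(-\alpha,1)$ sends a left commitment to its value and sends $v_i\mathbf e$ to $v_i$. Likewise $(-\hat\alpha,1)$ sends a right commitment to its value. So an equation has exactly $p$ certificates if the committed values satisfy it, and none otherwise.

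By (E1), the two commitments of each variable have the same value. The solutions of (E2) are of two kinds. If $\beta=0$, the $\beta_i$ are arbitrary bits and all $x_i=0$, giving one solution per rare type. If $\beta=1$, all $\beta_i=0$ and $x_i=\pm1$, giving $2^k$ solutions of the common type. Equations (E3) and (E4) determine the $y_i$ and force $v=v_0u_j$. There remain $p-1$ choices of $v_0$, and $p$ choices for each commitment and each certificate.

For part (2), Refresh performs four steps.

- Multiply $v$ and the certificates of (E4) by a uniform nonzero scalar.
- Independently for each $i$, with probability $1/2$ negate both commitments of $x_i$ and its (E1) certificate. The matrix of $x_i\cdot x_i=\beta\cdot1$ is unchanged.
- One at a time, add a uniform multiple of $\mathbf g$ to each left commitment in the token. This changes each matrix by $\mathbf g\hat w^{\mathsf T}$, where $\hat w$ is a known combination of vectors published in $\mathbb G_2$. Add $\hat w$ to the corresponding $\hat\pi$. Then treat the right commitments symmetrically.
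- Add a uniform multiple of $(\mathbf g,-\hat{\mathbf g})$ to each certificate.

The type is preserved, and all the choices counted in part (1) become independent and uniform.

For part (3), Make chooses a solution of type $j$, a nonzero $v_0$ and all masks uniformly, and computes $v$ and the commitments. If $\mathbf c=\xi\mathbf b+\rho\mathbf g$ and $\hat{\mathbf c}=\zeta\hat{\mathbf b}+\hat\rho\hat{\mathbf g}$, then
$$\mathbf c\hat{\mathbf c}^{\mathsf T}=(\hat\rho\mathbf c)\hat{\mathbf g}^{\mathsf T}+\mathbf g(\rho\zeta\hat{\mathbf b})^{\mathsf T}+\xi\zeta\,\mathbf b\hat{\mathbf b}^{\mathsf T}.$$
In (E4) the same identity holds with $\mathbf e$ in place of $\mathbf b$ and $\rho=0$. When we sum over a satisfied equation the last terms cancel, and the others give a certificate. Make then adds a uniform multiple of $(\mathbf g,-\hat{\mathbf g})$. This computation is valid for any $\mathbf b,\hat{\mathbf b}$ and does not use $\alpha,\hat\alpha,\tau,\hat\tau$.

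For part (4), under a hiding key a commitment with a uniform mask is a uniform multiple of $\mathbf g$ or $\hat{\mathbf g}$, whatever its value. This gives the independence. On input $[v]_1$, Sim commits to 0 for every variable. Every right vector, including $\hat{\mathbf b}$, is now a known multiple of $\hat{\mathbf g}$. Each matrix therefore has the form $\pi\hat{\mathbf g}^{\mathsf T}$ with $[\pi]_1$ computable. Sim takes $(\pi,0)$ plus a uniform multiple of $(\mathbf g,-\hat{\mathbf g})$ as the certificate. In both Make and Sim, the commitments are uniform on their lines and the certificates are uniform among the solutions of (1). ■

### 5.2 Hypotheses as Large as the Sample

We also use *mirror tokens*. These are tokens with $\mathbb G_1$ and $\mathbb G_2$ exchanged, with $\nu=k=0$, and with their own key and secrets $t,t'$. They have two equally numerous types. Those with direction $w_0=(1,t)$ are *decoys*, and those with direction $w_1=(1,t+t')$ are *genuine*. Given a token and a mirror token, the pairing reveals whether their vectors are orthogonal.

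Fix a rational $a\ge1$, and let $\lambda=\lfloor\sqrt{n/C}\rfloor$ for a large constant $C$. For an even integer $c\ge2$, called the *level*, define $\omega=2^{-r}$, $\nu$ and $k$ by
$$2^{12}n^{-c}\le\omega<2^{13}n^{-c},\qquad\nu=\lceil(a-1)r\rceil,\qquad k=\nu+r.$$
We allow every level with $k\le\lambda$. Then
$$K=\Theta(n^{ca}),\qquad N=\Theta(n^{c(a-1)}),\qquad\omega/2\le N/K\le\omega.$$

A distribution in the class $\mathcal{TOK}_n$ is specified by $\Gamma$, a level, a key and a mirror key, subject to
$$\langle u_0,w_0\rangle=0,\qquad\langle u_j,w_1\rangle\ne0\quad(0\le j\le N).\tag{2}$$
Every example begins with a *header* containing $\Gamma$, the level and both keys. A tag and a body follow, and the string is padded to $n$ bits. The contents take $O(\lambda^2)$ bits, so they fit when $C$ is large. The weights are as follows.

- Each token has weight $q_1$, the power of two for which tokens have total weight $\mu_1\in(1/4,1/2]$.
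- Each genuine mirror token has weight $q_2$, the power of two for which these have total weight $\mu_2\in(\omega/2,\omega]$.
- A blank body has the remaining weight. All other strings, including decoys, have weight 0.

By Lemma 11(1), these numbers can be computed from the header. The bijection in Lemma 11(3) gives an exact generator of polynomial size. The mirror key's $\alpha$ reveals the type of a mirror token, so there is also an exact evaluator of polynomial size.

**Theorem 12** *Assume SXDH, and let $\epsilon=n^{-c}$ for an even integer $c\ge2$.*

1. *$\mathcal{TOK}_n$ is efficiently learnable with an evaluator from $O(\epsilon^{-a})$ examples, and with a generator from $O(\epsilon^{-a}\log(1/\epsilon))$ examples. If $a=1$, then $O(1/\epsilon)$ examples suffice for both.*
2. *For each fixed $c$ and all sufficiently large $n$, every efficient learner for $\mathcal{TOK}_n$ with either a generator or an evaluator has hypothesis size $\Omega(n\epsilon^{-a})$.*

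The implied constants do not depend on $c$. For other values of $\epsilon$ the learners round down to a power of $1/n^2$, so they are efficient for all $\epsilon$.

**Proof:** For part (1), the learner reads the header of its first example. There are two cases.

*The level is at most $c$.* Here $K=O(\epsilon^{-a})$ and $N=O(\epsilon^{1-a})$.

The evaluator learner draws $12K$ examples. Its circuit gives the correct weights to all tokens and to the blank. It gives weight $q_2$ to each mirror token that is orthogonal to none of the sampled tokens, and weight 0 to everything else. With probability at least $1-e^{-3}>9/10$ the sample contains a token of type 0. By (2), the circuit then evaluates the target $D$ exactly.

The generator learner collects one genuine mirror token and $m'=C'(K\ln(2N)+N/\epsilon)$ tokens, where $C'$ is a large constant. With probability $0.99$, $O(m')$ draws suffice. This meets the stated bounds, since $N=1$ when $a=1$. Let $H_0$ be the distribution that refreshes a uniformly chosen stored token with probability $\mu_1$, refreshes the mirror token with probability $\mu_2$, and otherwise outputs the blank.

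Let $P$ and $\hat P$ be the true and empirical distributions of types. By Lemma 11(2), $KL(D\|H_0)=\mu_1KL(P\|\hat P)$. A Chernoff bound gives $\hat P\ge P/2$ everywhere, except with probability $(N+1)e^{-m'/(8K)}\le0.01$. In that event,
$$(\ln2)\,KL(P\|\hat P)\le\sum_j\frac{(P[j]-\hat P[j])^2}{\hat P[j]}\le2\sum_j\frac{(P[j]-\hat P[j])^2}{P[j]}.$$
The last sum has expectation $N/m'$. By Markov's inequality, $KL(D\|H_0)\le\epsilon/2$ with overall probability at least $9/10$.

To obtain a circuit, implement the uniform choices by truncated rejection sampling, with total failure probability at most $\epsilon/8$. Then mix in the uniform distribution with a dyadic weight between $\epsilon/16$ and $\epsilon/8$. The resulting distribution $H$ satisfies
$$H[x]\ge(1-\epsilon/4)H_0[x],\qquad H[x]\ge\epsilon2^{-n-4}\tag{3}$$
for all $x$. The first inequality gives $KL(D\|H)\le KL(D\|H_0)+\epsilon/2\le\epsilon$.

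*The level is at least $c+2$.* Here $\omega=O(\epsilon/n^2)$ and $\log(1/\epsilon)=O(\lambda)$.

The evaluator learner gives weight $q_2/2$ to every mirror token and is exact elsewhere. Its error is $\mu_2\le\epsilon$.

The generator learner uses $O(1)$ draws to find one token, which is common with probability at least $1-\omega$. Let $H_0$ refresh this token with probability $\mu_1$ and otherwise output the blank, and form $H$ as in (3). Common tokens and the blank contribute at most $\epsilon/2$ to the error. The other strings have $D$-weight at most $2\omega$, so they contribute at most $2\omega(n+4+\log(1/\epsilon))=O(\epsilon/n)$. This proves part (1).

For part (2), we work at level $c$, where $K$ is polynomial in $n$. Put
$$h=K\lambda^2/4=\Omega(n\epsilon^{-a}).$$
Given an efficient learner $A$, consider the following polynomial-time algorithm.

**Algorithm B:**

1. Generate $\Gamma$. Choose $s,s',t'$ uniformly, and choose $t$ uniformly subject to $\langle s,t\rangle=-1$ (take $t=0$ if $s=0$). Form both keys with uniform parameters and masks. If $A$ learns with a generator, let $j^*$ be a uniform rare type. If it learns with an evaluator, let $j^*=0$. Put $z=u_{j^*}$.
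2. Run $A$ with accuracy $\epsilon$, using Make to supply its examples. Reject if it exceeds its time bound or if its output $\sigma$ is longer than $h$. Otherwise decode $\sigma$.
3. *(Generator)* Run the circuit $80K$ times. Accept if the vector field of some output is $[\rho z]_1$ for some $\rho\ne0$. Knowing $z$, we can check this with group operations.

   *(Evaluator)* Make one fresh genuine mirror token and one fresh decoy, and attach the header to each. Accept if the circuit's value exceeds $q_2/2$ on the first and does not exceed $q_2/2$ on the second.

The next two subsections prove the following lemmas.

**Lemma 13** *If $A$ has hypothesis size at most $h$, then B accepts with probability at least $0.89-o(1)$.*

**Lemma 14** *Under SXDH, B accepts with probability at most $3/4+o(1)$.*

#### 5.2.1 Learning from real tokens

We prove Lemma 13. The first condition in (2) holds whenever $s\ne0$. The direction $w_1$ is uniform and independent of the $u_j$, so the second condition fails with probability at most $(N+1)/p$. Thus with probability $1-o(1)$ the examples come from a member of $\mathcal{TOK}_n$. In that case, with probability at least $9/10$, step 2 yields an $\epsilon$-good hypothesis $H$. It remains to show that such an $H$ passes step 3 with probability at least $0.99$.

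Suppose $H$ is given by a generator. The rare types have equal weights, totalling $\mu_1N/K\ge\omega/8\ge2^9\epsilon$. By Claim 3, at most a $2^{-7}$ fraction of them are underweight. The index $j^*$ is independent of $H$. If type $j^*$ is not underweight, each run produces it with probability at least $1/(8K)$. So the test fails with probability at most $2^{-7}+e^{-10}<0.01$.

Suppose $H$ is given by an evaluator. Since $\mu_2>2^{11}\epsilon$, Claim 3 shows that at most a $2^{-9}$ fraction of the genuine mirror tokens have value at most $q_2/2$. The $\mu_2/q_2$ decoys have total $H$-weight at most $\epsilon$, so at most a $2^{-10}$ fraction of them have value above $q_2/2$. Again the test fails with probability less than $0.01$. (Lemma 13) ■

#### 5.2.2 Learning from simulated tokens

We prove Lemma 14 by changing the experiment four times. Each change has a negligible effect on the acceptance probability. Simulated proofs were used to establish incompressibility by Hsiao, Lu and Reyzin [14]. Our third change uses the affine cancellation of Boneh and Boyen [4], and decoys play a role like that of Waters's semi-functional ciphertexts [21].

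*First, replace both keys by hiding keys.* This changes $(\alpha,\tau,\alpha\tau+1)$ to $(\alpha,\tau,\alpha\tau)$ in the exponent, in four independent places. Both triples are indistinguishable from a uniform triple. Algorithm B uses them only as group elements, so the change is undetectable.

By Lemma 11(4), we may now choose both keys independently of the secrets, and produce all tokens and mirror tokens by applying Sim to their vectors. The direction $w_1$ is uniform and independent of $s,s',t$. The secret $t$ is needed only for the decoy in step 3, so we choose it then.

*Second, give every genuine mirror token an independent uniform vector from $V$.* This includes the one in step 3. The change is justified by Fact 10 in $\mathbb G_2$.

*Third, give every token of type $j\ne j^*$ an independent uniform vector from $V$.* Write $z=(1,s^*)$. The vector $s^*=s+j^*s'$ is uniform and independent of $s'$. A distinguisher for Fact 10 in $\mathbb G_1$ chooses $s^*$ itself, so it can perform step 3. For each token of type $j$ it takes a new challenge vector $[(\rho,W)]_1$ and uses
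$$[(\rho,\ \rho s^*+(j-j^*)W)]_1.$$
If $W=\rho s'$, this equals $[\rho u_j]_1$. If $W$ is uniform, it is uniform in $[V]_1$ for $j\ne j^*$, and equals $[\rho z]_1$ for $j=j^*$.

*Fourth, introduce $K-1$ new independent uniform directions.* Assign each token of type $j\ne j^*$ to one of them at random, and replace its vector by a random nonzero multiple of that direction. This takes $K-1$ applications of Fact 10, which is polynomially many.

Type $j^*$ accounts for exactly a $1/K$ fraction of the tokens. So the final experiment has $K$ independent uniform directions $z_1,\dots,z_K$, and each token uses a uniformly chosen one. The tested direction $z$ is among them, and the learner's input treats them symmetrically.

Fix $\Gamma$, the hiding keys, the parameters used by Sim, and the public string. The directions remain independent and uniform. Let $P(\sigma,z)$ be the probability that step 3 accepts description $\sigma$ when testing direction $z$. Set it to 0 when step 2 rejects. By symmetry, the acceptance probability is
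$$\mathbb E\Big[\frac1K\sum_{i=1}^KP(\sigma,z_i)\Big].\tag{4}$$

Say that $\sigma$ *covers* $z$ if $P(\sigma,z)\ge1/2$. We show that each description covers at most $p^3$ of the $p^\lambda$ directions.

For a generator, each output matches at most one direction. Hence $\sum_zP(\sigma,z)\le80K$, and at most $160K\le p^3$ directions are covered.

For an evaluator we use the following claim, proved in Appendix C.

**Claim 15** *Let $F:\mathbb F_p^\lambda\to[0,1]$ have mean $\bar F$. For $s\ne0$, let $F_s$ be its mean on the hyperplane $\{t:\langle s,t\rangle=-1\}$. Then $\sum_{s\ne0}(F_s-\bar F)^2\le p^2$.*

Let $F(t)$ be the probability that the circuit's value exceeds $q_2/2$ on a simulated mirror token whose vector is a random nonzero multiple of $(1,t)$. This function is determined by $\sigma$ and the data we have fixed. We do not assume that the circuit's values form a distribution.

For $z=(1,s)$ with $s\ne0$, the two queries in step 3 are independent, so $P(\sigma,z)=\bar F(1-F_s)$. If this is at least $1/2$, then $\bar F+1-F_s\ge\sqrt2$, and so $\bar F-F_s>0.4$. By Claim 15, at most $7p^2+1\le p^3$ directions are covered.

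Now take a union bound over descriptions and over subsets of the $K$ directions. The probability that some $\sigma$ of length at most $h$ covers at least half of $z_1,\dots,z_K$ is at most
$$2^{h+1}\,2^K\,p^{-(\lambda-3)K/2}\le2^{K\lambda^2/4+1+K-\lambda(\lambda-3)K/2}=o(1).$$
Outside this event, the average in (4) is at most $3/4$. (Lemma 14) ■

#### 5.2.3 Completing the proof

If $A$ had hypothesis size at most $h$ for infinitely many $n$, Lemmas 13 and 14 would contradict each other. This proves part (2) of Theorem 12 for both representations. ■

## 6 Discussion

For $a=1$, Theorem 12 gives a class for which storing the raw sample is optimal up to a constant factor among efficient learners. The obstacle is entirely computational. An unbounded learner can take discrete logarithms in a single header and recover the target exactly. By the remark after Definition 2, an efficient learner needs $\Omega(\epsilon^{-a})$ examples. So under SXDH the same class also extends the computational sample complexity gap of [20], one example against about $1/\epsilon$, to every exponent $a$.

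Three questions remain. We do not know whether the logarithmic gap for generators when $a>1$ can be closed. Theorem 7 shows that hardness in SZK is necessary for Theorem 12, and we do not know whether it is sufficient. Finally, the proof of Theorem 7 does not extend to evaluators, because we have no test for whether a circuit's values sum to one. Our evaluator learner illustrates the difficulty: when its sample misses type 0, it also gives weight to the decoys, and it cannot detect this failure.

## References

[1] M. Belenkiy, J. Camenisch, M. Chase, M. Kohlweiss, A. Lysyanskaya and H. Shacham. Randomizable proofs and delegatable anonymous credentials, *CRYPTO*, 2009.

[2] N. Bitansky, A. Degwekar and V. Vaikuntanathan. Structure vs. hardness through the obfuscation lens, *CRYPTO*, 2017.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor, *Inf. Proc. Let.*, 24(6), 1987.

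[4] D. Boneh and X. Boyen. Efficient selective-ID secure identity-based encryption without random oracles, *EUROCRYPT*, 2004.

[5] G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning?, *STOC*, 2021.

[6] O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more, *SODA*, 2020.

[7] Y. Freund. Boosting a weak learning algorithm by majority, *Inf. and Comput.*, 121(2), 1995.

[8] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody and M. Wang. Overparameterization from computational constraints, arXiv:2208.12926, 2022.

[9] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions, *J. ACM*, 33(4), 1986.

[10] O. Goldreich, A. Sahai and S. Vadhan. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK, *CRYPTO*, 1999.

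[11] J. Groth and A. Sahai. Efficient non-interactive proof systems for bilinear groups, *EUROCRYPT*, 2008.

[12] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation, *IEEE Trans. Inf. Theory*, 56(1), 2010.

[13] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function, *SIAM J. Comput.*, 28(4), 1999.

[14] C.-Y. Hsiao, C.-J. Lu and L. Reyzin. Conditional computational entropy, or toward separating pseudoentropy from compressibility, *EUROCRYPT*, 2007.

[15] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions, *STOC*, 1994.

[16] M. Naor. Evaluation may be easier than generation, *STOC*, 1996.

[17] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions, *J. ACM*, 51(2), 2004.

[18] S. Qiu, M. Finzi, Y. Zheng, K. Zhang and A. G. Wilson. Requential coding: pushing the limits of model compression with self-generated training data, arXiv:2607.11883, 2026.

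[19] R. Schapire. The strength of weak learnability, *Machine Learning*, 5, 1990.

[20] R. Servedio. Lower bounds for learning discrete distributions, manuscript, Harvard University.

[21] B. Waters. Dual system encryption: realizing fully secure IBE and HIBE under simple assumptions, *CRYPTO*, 2009.

## A Proofs of Claims 3 and 6

For Claim 3, the log-sum inequality gives, for any partition of $\{0,1\}^n$ into sets $S$,
$$\epsilon\ln2\ge\sum_S\Big(D[S]\ln\frac{D[S]}{H[S]}-D[S]+H[S]\Big).$$
Every term is nonnegative. An underweight set contributes at least $(\ln2-1/2)D[S]\ge(\ln2)D[S]/4$. A set with $D[S]=0$ contributes $H[S]$. ■

For Claim 6(1), the inequality $-\ln y\ge1-y$ gives
$$(\ln2)KL(P\|Q)\ge2\sum_x\big(P[x]-\sqrt{P[x]Q[x]}\big)=d(P,Q)^2.$$

For part (2), put $w=P[x]+Q[x]$ and $y=P[x]/w$. The point $x$ contributes $w(1-H_2(y))/2$ to the entropy difference, where $H_2$ is the binary entropy. It contributes $w(1-2\sqrt{y(1-y)})$ to $d(P,Q)^2$. Both quantities are $\Theta(w(1-2y)^2)$.

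For part (3), let $H=(1-\eta)G+\eta U$. Then $d(G,H)^2\le\sum_x|G[x]-H[x]|\le2\eta$, so $d(D,H)^2=O(\eta)$. For $y\ge0$ we have
$$y\ln y-y+1=O\big((\sqrt y-1)^2\ln(y+2)\big),$$
since the ratio of the two expressions is continuous and has finite limits at $0$, $1$ and $\infty$. Apply this with $y=D[x]/H[x]\le2^n/\eta$, multiply by $H[x]$, and sum over $x$. ■

## B Proof of Claim 8

Put $\kappa=KL(D\|G)$, so that $B\kappa\le\theta$. Let $S=\{y:G[y]\le D[y]/2\}$. By Claim 3, $D[S]\le4\kappa$. For a block $x$ drawn from $D^B$, define
$$I=\{l:x_l\in S\},\qquad\Lambda=\prod_{l\notin I}\frac{D[x_l]}{G[x_l]}.$$
A union bound gives $\Pr[|I|>t]\le(4\theta)^t$.

Outside $S$ we have $D[y]<2G[y]$, and hence
$$\frac{D[y]^2}{G[y]}=\frac{(D[y]-G[y])^2}{G[y]}+2D[y]-G[y]\le6\big(\sqrt{D[y]}-\sqrt{G[y]}\big)^2+2D[y]-G[y].$$
Sum over $y\notin S$, and use Claim 6(1) and $G[S]\le D[S]$. This gives
$$D[S]+\sum_{y\notin S}\frac{D[y]^2}{G[y]}\le1+6\kappa.$$
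Thus $\mathbb E\Lambda\le(1+6\kappa)^B\le e^{6\theta}\le2$, and $\Pr[\Lambda>\theta^{-t}]\le2\theta^t$.

Except with probability $3(4\theta)^t=\delta$, we therefore have $|I|\le t$ and $\Lambda\le\theta^{-t}$. A candidate uses exactly the set $I$ with probability at least $(B+1)^{-t}$. For such a block,
$$Q[x]\ge(B+1)^{-t}D^B[x]/\Lambda\ge D^B[x]/R.\qquad■$$

## C Proof of Claim 15

Let $\chi$ be a nontrivial additive character of $\mathbb F_p$, and write $F(t)=\sum_\xi\tilde F(\xi)\chi(\langle\xi,t\rangle)$. Averaging over the hyperplane $\langle s,t\rangle=-1$ cancels every term for which $\xi$ is not a multiple of $s$. By the Cauchy–Schwarz inequality,
$$(F_s-\bar F)^2\le(p-1)\sum_{\rho\ne0}|\tilde F(\rho s)|^2.$$
Each nonzero $\xi$ equals $\rho s$ for exactly $p-1$ pairs $(\rho,s)$. Summing over $s\ne0$ and applying Parseval's identity bounds the total by $(p-1)^2\,\mathbb E[F^2]\le p^2$. ■
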